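# Frequency polygons for random fields: the optimal bin width under a sharp size–distance mixing condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integrated mean squared error (IMSE) of the frequency polygon for a strictly stationary mixing random field on $\mathbb Z^N$. The marginal density is assumed to have a square integrable second derivative, and the probability that two observations lie within $t$ of each other is assumed to be bounded by a power of $t$. Let $\alpha_m(r)$ be the strong mixing coefficient between sets of at most $m$ sites at distance at least $r$. If $\alpha_{[r^\mu]}(r)=o(r^{-\rho})$ for some $\mu,\rho\ge0$ with $\mu+\rho>N$, then the optimal bin width and the minimal IMSE are, to first order, those of independent data. For $\mu>N$ no rate of decay is required, and some fields with long memory are covered. The result fails when $\mu+\rho\le N$. The proof rests on a new covariance inequality.

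**Keywords:** random field, frequency polygon, bin width, strong mixing, covariance inequality.

## 1 Introduction

This paper asks how much spatial dependence the frequency polygon can bear before its IMSE departs from that of an independent sample.

Let $\{X_i,\ i\in\mathbb Z^N\}$ be a strictly stationary real random field with marginal density $f$. For a finite set $S$ of sites, let $\mathcal B(S)=\sigma(X_i,\ i\in S)$. For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal A')$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over $E\in\mathcal A$, $E'\in\mathcal A'$. We suppose throughout that

$$\alpha(\mathcal B(S),\mathcal B(S'))\le h(|S|,|S'|)\,\varphi(\operatorname{dist}(S,S')).\tag{1}$$

Here the distance is Euclidean, $h$ is finite and nondecreasing in each variable, and $\varphi(t)\downarrow0$. No growth condition on $h$ and no rate for $\varphi$ are part of (1). Put

$$\alpha_m(r)=\sup\{\alpha(\mathcal B(S),\mathcal B(S')):\ |S|,|S'|\le m,\ \operatorname{dist}(S,S')\ge r\}.$$

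The field is observed on an arbitrary set $I_n$ of $n$ sites, and $n\to\infty$.

Write $R=\int(f'')^2$. For independent data, Scott (1985) found the optimal bin width and the corresponding IMSE to be, asymptotically,

$$b_n^*=2\Big(\frac{15}{49R}\Big)^{1/5}n^{-1/5},\qquad \frac5{12}\Big(\frac{49R}{15}\Big)^{1/5}n^{-4/5}.\tag{2}$$

Carbon, Garel and Tran (1997) treated time series. Carbon (2007, Theorem 3.1) obtained (2) for random fields with $\varphi(t)=O(t^{-\rho})$, $\rho>2N+3/2$. He assumed bounded conditional densities, three derivatives of $f$ and some integrability conditions. For the pointwise variance, El Machkouri (2013), refining Carbon, Francq and Tran (2010), used the condition $\sum r^{2N-1}\alpha_1(r)<\infty$.

Two general methods give integrated variance bounds of the right order under other conditions. The first sums pairwise covariances. Rio (2017, Section 1.5) uses it for sequences with summable mixing coefficients, and its analogue on $\mathbb Z^N$ requires $\rho>N$. The second applies when $h$ is bounded. Then (1) implies that maximal correlations tend to zero (Bradley (1993)), and variances of sums grow at most linearly, whatever the rate (Bradley (1992)).

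Our condition is that, for some $\lambda>N$,

$$a(r):=\min_{1\le m\le r^\lambda}\ \frac{r^\lambda}{m}\,\alpha_m(r)\longrightarrow0\qquad(r\to\infty).\tag{3}$$

We prove (2) under (3), assuming also that $f''\in L^2$ and that near ties have polynomially small probability. The choice $m=1$ covers Carbon's setting with $\rho>N$; this case is within reach of Rio's argument. The new content lies in the other values of $m$. In particular it is enough that

$$\alpha_{[r^\lambda]}(r)\to0\quad\text{for some }\lambda>N,\tag{4}$$

however slowly. Also, if $h(m,m)\le Cm^\theta$, it is enough that $\rho>N\min(\theta,1)$. Condition (4) allows sums of bounded functions of the field to have superlinear variance, which neither of the two methods above permits.

These conditions are sharp. Condition (3) is insufficient for $\lambda=N$, and $r^\lambda$ in (4) cannot be replaced by any nondecreasing function $r^{N+o(1)}$.

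Our remainder in (2) is $o(n^{-4/5})$. Carbon states $O(n^{-1})$, but Remark 4.1 shows that this can fail under his hypotheses. Uniform convergence is not considered here.

Section 2 contains the assumptions and the covariance inequality. The IMSE and the optimal bin width are obtained in Section 3. Section 4 proves that (3) is sharp. Section 5 gives a long memory example and proves that (4) is sharp. The letters $C$ and $c$ stand for positive constants that may change from line to line, and $[x]$ is the integer part of $x$.

## 2 Preliminaries

For $b>0$, let $\nu_k$ be the number of observations in the bin $B_k=[(k-1)b,kb)$. The frequency polygon $f_n$ equals $\nu_k/(nb)$ at the midpoint of $B_k$ and is affine between consecutive midpoints. Let $P_b\phi$ be the polygon built in the same way from the bin averages of a function $\phi$. Then $Ef_n=P_bf$, and

$$\mathrm{IMSE}(b)=\int\operatorname{var}f_n(x)\,dx+\|P_bf-f\|_2^2 .$$

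**Assumption 1.** For some $0<\kappa\le1$, $P(|X_i-X_0|\le t)\le Ct^\kappa$ for all $i\ne0$ and $t>0$.

Uniformly bounded conditional densities of $X_i$ given $X_0$ imply this with $\kappa=1$. A very slow rate in (3) lets us ask for less.

**Assumption 1\*.** $P(X_i=X_0)=0$ for all $i\neq0$, and $a(r)=O((\log\log r)^{-3})$.

**Assumption 2.** $f$ has a locally absolutely continuous derivative, and $R<\infty$.

Since $f$ is a density, Assumption 2 gives $R>0$. By the Fourier transform, it also implies that $f$ is bounded and lies in the Sobolev space $H^2$.

The next lemma is classical; see Davydov (1970) or Hall and Heyde (1980, Theorem A.5 and Corollary A.2).

**Lemma 2.1** *If $\alpha(\sigma(U),\sigma(U'))\le\alpha$, then*
$$|\operatorname{cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty,\qquad |\operatorname{cov}(U,U')|\le8\alpha^{1/2}\|U\|_4\|U'\|_4 .$$

Distant translates of a configuration behave as independent copies of it. This device is due to Bradley (1993). Here we must count the sites it uses.

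**Lemma 2.2** *Let $Y_i=g(X_i)$ take finitely many values, and let $A,B$ be finite sets at distance at least $r>0$. Let $U$ be a function of the values of $Y$ on a random list of at most $s$ sites of $A$. Let $U'$ be a function of its values on a random list of at most $s$ sites of $B$. Suppose the two lists and the field are mutually independent.*

*If $Ks\le m$ and $(U_k,U_k')$, $1\le k\le K$, are independent copies of $(U,U')$, then*
$$\alpha\big(\sigma(U_1,\dots,U_K),\sigma(U_1',\dots,U_K')\big)\le\alpha_m(r).\tag{5}$$
*If moreover $|U|,|U'|\le t$ and both variances are at most $\sigma^2$, then*
$$|\operatorname{cov}(U,U')|\le C\alpha_m(r)^{1/2}\big(\sigma^2+\sigma tK^{-1/2}\big).\tag{6}$$

**Proof.** Let $e_1=(1,0,\dots,0)$ and let $z$ be a large integer. Build the $k$-th pair from fresh copies of the two lists and from the block $(Y_{i+kze_1})_{i\in A\cup B}$.

When all the lists are fixed, the two vectors in (5) depend on two sets of at most $m$ sites, at distance at least $r$. Hence $|P(E\cap E')-P(E)P(E')|\le\alpha_m(r)$ for events determined by these vectors. The lists in $A$ are independent of those in $B$, so this inequality survives integration over the lists.

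As $z\to\infty$, stationarity and (1) show that the $K$ blocks converge in law to independent copies. All variables take finitely many values, so (5) follows.

The fourth central moments of $\sum U_k$ and $\sum U_k'$ are at most $3K^2\sigma^4+4Kt^2\sigma^2$. The covariance of these sums is $K\operatorname{cov}(U,U')$. Lemma 2.1 now gives (6). □

The following inequality is our main tool. A large value of a sum can be detected from a small random subsample, and this leaves room for many copies in Lemma 2.2.

**Lemma 2.3** *Let $0<\varepsilon\le1$, let $|g|\le2$, and write $S_A=\sum_{i\in A}g(X_i)$. Let $A,B$ have at most $v$ sites each and be at distance at least $r>0$. For every integer $m\ge1$,*
$$|\operatorname{cov}(S_A,S_B)|\le C\Big[\alpha_m(r)^{1/2}\Big(1+\frac{v^{1+\varepsilon}}m\Big)^{1/2}+v^{-\varepsilon/8}\Big]\big(v+\operatorname{var}S_A+\operatorname{var}S_B\big),$$
*where $C$ depends only on $\varepsilon$.*

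**Proof.** By uniform approximation, centering and scaling, we may suppose that $Y_i=g(X_i)$ takes finitely many values, that $EY_i=0$ and that $|Y_i|\le1$. If $m>v^{1+\varepsilon}$, replace $m$ by $[v^{1+\varepsilon}]$. Put
$$\sigma^2=v+\operatorname{var}S_A+\operatorname{var}S_B,\qquad L=v^{\varepsilon/8},\qquad \delta=\alpha_m(r)\,v^{1+\varepsilon}/m\ \ge\alpha_m(r).$$
We must bound the covariance by $C(\delta^{1/2}+1/L)\sigma^2$. It is at most $\sigma^2$ in absolute value, so we may suppose $\delta\le1$ and $L\ge2$.

*Step 1: slicing.* Let $J$ be the largest integer with $L^{2J}\le m$. Then $J\le8/\varepsilon$. Define
$$t_l=vL^{l+3}m^{-1/2}\quad(l\ge-1),\qquad s_l=\lceil mL^{-2l}\rceil\quad(0\le l\le J).$$
We have $t_J\ge v$ and $s_l\le\min(m,2mL^{-2l})$.

Let $T_t(x)=\max(-t,\min(x,t))$. Put $\psi_0=T_{t_0}$, and $\psi_l=T_{t_l}-T_{t_{l-1}}$ for $l\ge1$. These functions are 1-Lipschitz and satisfy $|\psi_l(x)|\le\min(|x|,t_l)$. Moreover $\sum_{l=0}^J\psi_l(x)=x$ on $[-v,v]$.

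*Step 2: subsampling.* Draw $s_l$ sites uniformly from $A$, with replacement and independently of the field $X$. Let $\tilde S_l$ be $|A|$ times the mean of the corresponding $Y_i$. Then $E(\tilde S_l\mid X)=S_A$ and $|\tilde S_l|\le v$. Hoeffding's inequality gives
$$P\big(|\tilde S_l-S_A|>t_{l-1}/L\ \big|\ X\big)\le2e^{-L^2/2}\le Cv^{-3}.\tag{7}$$

Let $\psi$ be 1-Lipschitz and zero on $[-t_{l-1},t_{l-1}]$, and work outside the event in (7). If $|S_A|\le t_{l-1}/2$, then $\psi(\tilde S_l)=\psi(S_A)=0$. Otherwise $|\tilde S_l-S_A|\le2|S_A|/L$. In both cases,
$$|\psi(\tilde S_l)-\psi(S_A)|\le\frac{2|S_A|}L,\qquad|\psi(\tilde S_l)|\le2|S_A|\,\mathbf 1\{|S_A|>t_{l-1}/2\}.\tag{8}$$

Put $U_l=\psi_l(\tilde S_l)$. Apply the first bound in (8) to $\psi_l$ when $l\ge1$, and to $x-\psi_0(x)$ when $l=0$. With (7) and the unbiasedness of $\tilde S_0$, this yields
$$\Big\|S_A-\sum_{l=0}^JE(U_l\mid X)\Big\|_2\le C\sigma/L.\tag{9}$$
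The second bound in (8) gives, for $l\ge1$,
$$EU_l^2\le C\sigma^2,\qquad E|U_l|\le4\sigma^2/t_{l-1}+Cv^{-2}.\tag{10}$$

Define $U_l'$ from $B$ in the same way, with independent draws. Given $X$, the variables $U_l$ and $U'_{l'}$ are independent. Their covariance therefore equals that of their conditional expectations. By (9) and its analogue for $B$,
$$\Big|\operatorname{cov}(S_A,S_B)-\sum_{l,l'=0}^J\operatorname{cov}(U_l,U'_{l'})\Big|\le C\sigma^2/L .$$

*Step 3: the covariances of the slices.* By symmetry, take $l\le l'$.

If $l'\ge l+2$, then (10) gives
$$|\operatorname{cov}(U_l,U'_{l'})|\le2\min(t_l,v)\,E|U'_{l'}|\le C\sigma^2/L.$$

If $l=0$ and $l'\le1$, use (5) with $K=1$ and Lemma 2.1. They give the bound
$$4\alpha_m(r)t_1^2=4\delta v\le4\delta^{1/2}\sigma^2.$$

If $1\le l\le l'\le l+1$, take $K=[m/s_l]$, so that $K\ge L^{2l}/4$. Both variables are bounded by $t_{l+1}$, and
$$t_{l+1}K^{-1/2}\le2vL^4m^{-1/2}\le2\sigma\,(v^{1+\varepsilon}/m)^{1/2}.$$
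By (6) and (10), $|\operatorname{cov}(U_l,U'_{l'})|\le C\delta^{1/2}\sigma^2$.

There are at most $(1+8/\varepsilon)^2$ pairs $(l,l')$, and the lemma follows. □

## 3 Integrated mean squared error and optimal bin width

As in Rio (2017, Section 1.5), random signs turn the integrated variance into the variance of a bounded function. Let $\eta_k,\eta_k'$ be independent symmetric signs, independent of the field. Set
$$g(x)=\tfrac12(\eta_k+\eta_{k+1})+2^{-1/2}\eta_k'\qquad(x\in B_k),$$
so that $|g|\le2$. Write $E_\eta$ for the average over the signs. Variances and covariances below are taken with the signs fixed. Define
$$V(A,B)=E_\eta\operatorname{cov}(S_A,S_B),\qquad V(A)=V(A,A),\qquad\Delta(u)=\sup_{1\le|A|\le u}\Big|\frac{V(A)}{|A|}-1\Big| .$$
These quantities depend on $b$, and $\Delta(u)$ is finite.

**Lemma 3.1** *We have*
$$\int\operatorname{var}f_n(x)\,dx=\frac{2}{3n^2b}\,V(I_n).\tag{11}$$
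*Suppose $f$ is bounded. Under Assumption 1, $\Delta(u)\le Cub^\kappa$ for $b\le1$. If only $P(X_i=X_0)=0$ for all $i\ne0$, then $\Delta(u)\to0$ as $b\to0$ for each fixed $u$.*

**Proof.** The function $\Gamma(x,y)=E_\eta g(x)g(y)$ equals $1$ for points in the same bin, $1/4$ for points in adjacent bins, and $0$ otherwise. With $z_k=(\nu_k-E\nu_k)/(nb)$,
$$\int(f_n-Ef_n)^2=\frac b3\sum_k(z_k^2+z_kz_{k+1}+z_{k+1}^2)=\frac{2b}3\Big(\sum_kz_k^2+\frac12\sum_kz_kz_{k+1}\Big).$$
The last bracket is $(nb)^{-2}E_\eta\big(S_{I_n}-n\int gf\big)^2$. Taking expectations gives (11).

Next, $V(A)=\sum_{i,j\in A}\gamma(i-j)$, where
$$\gamma(i)=E\,\Gamma(X_0,X_i)-\iint\Gamma(x,y)f(x)f(y)\,dx\,dy.$$
Thus $|\gamma(0)-1|\le Cb$ and $\Delta(u)\le Cb+u\sup_{i\ne0}|\gamma(i)|$. For $i\ne0$,
$$|\gamma(i)|\le\min\big\{P(|X_i-X_0|\le2b)+Cb,\ 16\,\alpha_1(\|i\|)\big\}.$$
Both claims follow. For the second, use the first bound for finitely many $i$ and the second bound for the rest. □

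The next lemma passes from sets of size $u$ to sets of size $u^q$. The random coloring in its proof comes from Bradley (1992).

**Lemma 3.2** *Suppose (3) holds, and fix $1<q\le2$ with $Nq^3\le\lambda$. For all $u\ge1$ and $b>0$,*
$$\Delta(u^q)\le\Delta(u)+\omega(u)\big(1+\Delta(u^q)\big),\tag{12}$$
*where $\omega(u)=C\big\{a(\lceil u^{1/(Nq)}\rceil)^{1/2}+u^{-c}\big\}$ and the constants depend only on $N$ and $q$.*

**Proof.** It is enough to consider a set $A$ with $u<v=|A|\le u^q$. Put
$$p=[u^{1/N}],\qquad r=\lceil u^{1/(Nq)}\rceil,\qquad\Lambda=1+\Delta(u^q).$$
Then $r/p\le4u^{-(1-1/q)/N}$. Every $B\subset A$ satisfies $V(B)\le\Lambda|B|$.

Consider the cubes $Q=z+(p+r)k+\{1,\dots,p\}^N$, $k\in\mathbb Z^N$. Let $A'$ be the part of $A$ that they cover. By averaging over $z$, we can choose $z$ so that $|A\setminus A'|\le vNr/p$. The triangle inequality for $V^{1/2}$ gives
$$|V(A)-V(A')|\le2\Lambda v\,(Nr/p)^{1/2}.$$
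Each cube has at most $u$ sites, so
$$\Big|\sum_QV(A\cap Q)-v\Big|\le\Delta(u)\,v+vNr/p .$$

Color the cubes $+$ or $-$ independently and with equal probabilities. Let $A^+$ and $A^-$ be the resulting parts of $A'$. Averaging over the colors,
$$V(A')-\sum_QV(A\cap Q)=4\,E\,V(A^+,A^-).$$
The sets $A^+$ and $A^-$ are at distance at least $r$, and $v^q\le u^{q^2}\le r^\lambda$. Apply Lemma 2.3 with $\varepsilon=q-1$ and with the $m$ that attains the minimum in (3). For this $m$,
$$\alpha_m(r)(1+v^q/m)\le2a(r).$$
The bound in Lemma 2.3 is linear in the variances, so it can be averaged over the signs. We obtain
$$|V(A^+,A^-)|\le C\big(a(r)^{1/2}+u^{-(q-1)/8}\big)\Lambda v .$$
Adding the three estimates and dividing by $v$ proves (12). □

**Lemma 3.3** *Suppose that (3) holds, that $f$ is bounded, and that Assumption 1 or 1\* holds. For each $\beta>0$, uniformly in $0<b\le n^{-\beta}$,*
$$\int\operatorname{var}f_n(x)\,dx=\frac{2}{3nb}\,(1+o(1)).$$

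**Proof.** By (11), it suffices to show that $\Delta(n)\to0$ uniformly. When $\omega(u)<1$, inequality (12) reads
$$1+\Delta(u^q)\le\frac{1+\Delta(u)}{1-\omega(u)}.\tag{13}$$

Under Assumption 1, start from $u_0=n^{\beta\kappa/2}$. Lemma 3.1 gives $\Delta(u_0)\le Cn^{-\beta\kappa/2}$. Choose $k$ with $q^k\beta\kappa/2\ge1$ and apply (13) $k$ times. The number $k$ does not depend on $n$, and $\omega(u)\to0$ as $u\to\infty$. Hence $\Delta(n)\to0$.

Under Assumption 1\*, put $u_j=2^{q^j}$. Then $\omega(u_j)=O(j^{-3/2})$. For large $k$, (13) gives
$$\sup_v\,(1+\Delta(v))\le(1+\Delta(u_k))\prod_{j\ge k}(1-\omega(u_j))^{-1}.$$
Let $b\to0$, using Lemma 3.1, and then let $k\to\infty$. □

The bias does not involve the dependence. The following is Scott's calculation, extended to $H^2$.

**Lemma 3.4** *Under Assumption 2, $\|P_bf-f\|_2^2\sim\frac{49}{2880}Rb^4$ as $b\to0$. Moreover $\|P_bf-f\|_2^2\ge c\min(b,1)^4$ for all $b>0$.*

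**Proof.** The operator $P_b$ preserves affine functions. Hence, for $\phi\in H^2$, between the midpoints of $B_k$ and $B_{k+1}$ we have
$$|P_b\phi-\phi|\le Cb\int_{B_k\cup B_{k+1}}|\phi''|.$$
It follows that $\|P_b\phi-\phi\|_2\le Cb^2\|\phi''\|_2$.

Let $\phi$ be smooth with compact support, and let $x$ lie at relative position $t\in[0,1]$ between two midpoints. Taylor's formula gives
$$P_b\phi(x)-\phi(x)=b^2\phi''(x)\Big\{\frac1{24}+\frac{t(1-t)}2\Big\}+O(b^3).$$
The square of the bracket has integral $49/2880$ over $[0,1]$. This proves the first claim for such $\phi$. By density and the preceding bound, it extends to $H^2$.

It remains to show that the bias is bounded below for $b\ge b_0>0$. Otherwise $P_{b_j}f\to f$ in $L^2$ along some sequence $b_j\ge b_0$. On any open interval of length $b_0$, each $P_{b_j}f$ has at most one knot. Passing to a subsequence, we see that $f$ is affine on each side of some point of that interval. Hence $f''=0$ almost everywhere, contrary to $R>0$. □

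**Theorem 3.1** *Suppose that the field satisfies (1) and (3), that Assumption 2 holds, and that Assumption 1 or 1\* holds. For each $\beta>0$, uniformly in $0<b\le n^{-\beta}$,*
$$\mathrm{IMSE}(b)=\Big(\frac2{3nb}+\frac{49}{2880}Rb^4\Big)(1+o(1)).\tag{14}$$
*Moreover*
$$\inf_{b>0}\mathrm{IMSE}(b)\sim\frac5{12}\Big(\frac{49R}{15}\Big)^{1/5}n^{-4/5},$$
*and a sequence $b_n$ attains this value asymptotically if and only if $b_n\sim b_n^*$.*

**Proof.** Lemmas 3.3 and 3.4 give (14). For $b>n^{-1/10}$ the squared bias is at least $cn^{-2/5}$, so only $b\le n^{-1/10}$ matters. At $b=xb_n^*$, the leading term of (14) is the stated minimum multiplied by $(4x^{-1}+x^4)/5$. This factor is at least $1$, and it tends to $1$ only when $x\to1$. □

**Corollary 3.1** *Suppose (1) and Assumptions 1 and 2 hold. If $\alpha_{[r^\mu]}(r)=o(r^{-\rho})$ for some $\mu,\rho\ge0$ with $\mu+\rho>N$, then the conclusions of Theorem 3.1 hold. In particular they hold under (4).*

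**Proof.** Take $\lambda=\mu+\rho$ and $m=[r^\mu]$ in (3). □

**Corollary 3.2** *Suppose Assumption 2 holds and $P(X_i=X_0)=0$ for all $i\ne0$. Suppose (1) holds with $h(m,m)\le Cm^\theta$ and $\varphi(t)=O(t^{-\rho})$, where $\theta\ge0$ and*
$$\rho>N\min(\theta,1).$$
*Then the conclusions of Theorem 3.1 hold.*

**Proof.** Choose $\lambda>N$ with $\lambda\min(\theta,1)<\rho$. Take $m=1$ if $\theta\ge1$, and $m=[r^\lambda]$ otherwise. Then $a(r)$ decays polynomially, so (3) and Assumption 1\* hold. □

## 4 Sharpness of the mixing condition

In this section and the next, $I_n$ is a cube and $f$ is any density satisfying Assumption 2. Fix a compact interval $D$ of positive length on which $f\ge c_0>0$.

Of the $p^N$ lattice cubes of side $p$ that contain $i$, the proportion that also contain $i'$ is
$$\varrho_p(i,i')=\prod_{k=1}^N\big(1-|i_k-i_k'|/p\big)_+ .$$
If $p^N\le n$, summing one coordinate at a time gives
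$$\sum_{i'\in I_n}\varrho_p(i,i')\ge\big((p+1)/2\big)^N\qquad(i\in I_n).\tag{15}$$

The first construction uses rare large clusters, in the spirit of the examples of Davydov (1973).

**Theorem 4.1** *There is a strictly stationary field with marginal density $f$ and uniformly bounded conditional densities which satisfies (1) with $h(m,m')=\min(m,m')$ and $\varphi(t)=o(t^{-N})$, and for which*
$$n^{4/5}\inf_{b>0}\mathrm{IMSE}(b)\to\infty .$$

**Proof.** For $j\ge1$, put $v_j=2^{jN}$. Take numbers $\tau_j>0$ and integers $d_j\ge1$ with $\sum\tau_j\le1/4$ and $\sum\tau_jd_j<\infty$.

Declare each lattice cube $Q$ of side $2^j$ active with probability $\tau_j/v_j$. Give it a label $\ell_Q$, uniform on $\{0,\dots,d_j-1\}$. Give each site a variable $\zeta_i$, uniform on $[0,1]$. All these choices are independent. Say that $i$ is attached to $Q$ if $Q$ is the only active cube containing $i$. With $F$ the distribution function of $f$, set
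$$X_i=\begin{cases}F^{-1}\big((\ell_Q+\zeta_i)/d_j\big)&\text{if $i$ is attached to a cube $Q$ of side }2^j,\\ F^{-1}(\zeta_i)&\text{if $i$ is not attached.}\end{cases}$$
This field is strictly stationary, with marginal density $f$.

*Mixing.* Let $\operatorname{dist}(S,S')\ge t$. Recompute $(X_i)_{i\in S}$ after deactivating all cubes with $\sqrt N2^j\ge t$. The new vector is independent of $\mathcal B(S')$. It differs from the old one with probability at most $|S|\sum_{\sqrt N2^j\ge t}\tau_j$. By symmetry, (1) holds with $h=\min$ and
$$\varphi(t)=2\sum_{\sqrt N2^j\ge t}\tau_j.$$

*Pairs.* For $i\ne i'$, let $\pi_j(i,i')$ be the probability that both sites are attached to the same cube of side $2^j$. Then
$$\tfrac12\tau_j\,\varrho_{2^j}(i,i')\le\pi_j(i,i')\le\tau_j .$$
Let $f_{j,\ell}$ be $d_jf$ restricted to the cell $\{x:\ \ell<d_jF(x)\le\ell+1\}$. The density of $(X_i,X_{i'})$ is
$$f(x)f(y)+\sum_j\pi_j(i,i')\,\frac1{d_j}\sum_\ell(f_{j,\ell}-f)(x)\,(f_{j,\ell}-f)(y).$$
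It is at most $(1+\sum\tau_jd_j)f(x)f(y)$, so the conditional densities are uniformly bounded.

Let $\mathrm{IMSE}_0$ refer to independent data with density $f$. The formula for the joint density shows that
$$\mathrm{IMSE}(b)-\mathrm{IMSE}_0(b)=\frac1{n^2}\sum_{i\ne i'}\sum_j\pi_j(i,i')\,G_j(b),$$
where
$$G_j(b)=\frac1{d_j}\sum_\ell\|P_bf_{j,\ell}\|_2^2-\|P_bf\|_2^2\ \ge0.$$

Suppose $b$ is small and $d_j\ge1/(c_0b)$. A proportion at least $c$ of the cells then lie in $D$, and each of these has length at most $b$. For such a cell, $P_bf_{j,\ell}$ is a density supported on an interval of length $4b$, so its squared norm is at least $1/(4b)$. Since $\|P_bf\|_2^2\le\|f\|_\infty$, we get $G_j(b)\ge c/b$. By (15),
$$\mathrm{IMSE}(b)-\mathrm{IMSE}_0(b)\ge\frac c{nb}\sum_{j:\ d_j\ge1/(c_0b),\ v_j\le n}\tau_jv_j .\tag{16}$$

*Choice of parameters.* Take $\tau_j=c\,j^{-1/2}/v_j$ and $d_j=\lceil v_j^{1/2}\rceil$. Then $\varphi(t)=O(t^{-N}(\log t)^{-1/2})$.

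Suppose $\mathrm{IMSE}(b_n)=O(n^{-4/5})$ along a subsequence. The same then holds for $\mathrm{IMSE}_0$, which forces $b_n\asymp n^{-1/5}$ by (14) and Lemma 3.4. The sum in (16) therefore includes every $j$ with $Cn^{2/5}\le v_j\le n$. It is thus at least $c(\log n)^{1/2}$, a contradiction. □

This field satisfies $\sup_m r^N\alpha_m(r)/m\to0$. So Theorem 3.1 fails for $\lambda=N$, and Corollary 3.1 fails whenever $\mu+\rho\le N$. For $0<\theta\le1$ we have $\min(1,x)\le x^\theta$, so the field also satisfies (1) with $h=\min(m,m')^\theta$ and $\varphi(t)=o(t^{-N\theta})$. The threshold in Corollary 3.2 is therefore exact for every $\theta>0$.

**Remark 4.1.** Fix any $\rho>N$, and take instead $\tau_j=c\,2^{-j\rho}$ and $d_j=\lceil2^{j(\rho-N/2)}\rceil$. Then $\varphi(t)=O(t^{-\rho})$. In (16) with $b=b_n^*$, keep only the first $j$ with $d_j\ge1/(c_0b)$. It satisfies $v_j\le Cn^{2/5}$, and we obtain
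$$n\,\{\mathrm{IMSE}(b_n^*)-\mathrm{IMSE}_0(b_n^*)\}\ge c\,2^{jN/2}\to\infty .$$
For normal $f$ and $\rho>2N+3/2$, this field and the independent field both meet the hypotheses of Theorem 3.1 in Carbon (2007). The remainder $O(n^{-1})$ stated there cannot hold for both.

## 5 Fields with long memory

We now examine the rate-free condition (4). Choose integers $p_\nu\ge2$ with $p_{\nu+1}\ge2p_\nu$, widths $0<w_\nu\le|D|$, and a nonincreasing sequence $\varepsilon_\nu\in(0,1]$. Put $v_\nu=p_\nu^N$ and $\beta_\nu=\{\varepsilon_\nu/(w_\nu v_\nu)\}^{1/2}$. We require that
$$\sum_\nu\beta_\nu\le c_0/2.\tag{17}$$

For each $\nu$, place $[|D|/w_\nu]$ disjoint intervals of length $w_\nu$ in $D$. Let $\chi_{\nu,k}$ equal $1$ on the left half of the $k$-th interval, $-1$ on its right half, and $0$ elsewhere. Let $\xi=(\xi_{\nu,k,z})$ be independent standard normal variables, and set
$$Z_{\nu,k,i}=v_\nu^{-1/2}\sum_{z\in i+\{1,\dots,p_\nu\}^N}\xi_{\nu,k,z},\qquad f_i^\xi=f+\sum_{\nu,k}\beta_\nu\sin(Z_{\nu,k,i})\,\chi_{\nu,k}.$$

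By (17), $f_i^\xi$ is a density lying between $f/2$ and $3f/2$. Given $\xi$, let the $X_i$ be independent with densities $f_i^\xi$. The resulting field is strictly stationary, with marginal density $f$ and uniformly bounded conditional densities.

Let $\nu(r)$ be the first index with $\sqrt Np_\nu\ge r$. Put $T_{\nu,k}=n^{-1}\sum_{i\in I_n}\sin Z_{\nu,k,i}$.

**Lemma 5.1** *This field satisfies*
$$\alpha_m(r)\le C\sum_{\nu\ge\nu(r)}\varepsilon_\nu\min(1,m/v_\nu).\tag{18}$$
*In particular, (1) holds with $h(m,m')=m+m'$ and $\varphi(t)=Ct^{-N}$, and*
$$\alpha_m(r)\le C\varepsilon_{\nu(r)}\qquad\text{whenever }m\le v_{\nu(r)+1}.\tag{19}$$
*The $T_{\nu,k}$ are independent and centered, and $\operatorname{var}T_{\nu,k}\ge cv_\nu/n$ when $v_\nu\le n$.*

**Proof.** Let $S,S'$ have at most $m$ sites each and be at distance at least $r$. For $E\in\mathcal B(S)$ and $E'\in\mathcal B(S')$, put $\Psi=P(E\mid\xi)$ and $\Psi'=P(E'\mid\xi)$. Let $\mathcal G$ be generated by the coordinates of $\xi$ with $\nu\ge\nu(r)$. Among the other coordinates, $\Psi$ and $\Psi'$ depend on disjoint sets. Therefore
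$$P(E\cap E')-P(E)P(E')=\operatorname{cov}\big(E(\Psi\mid\mathcal G),E(\Psi'\mid\mathcal G)\big).\tag{20}$$

Let $y$ be a finitely supported direction in the coordinates generating $\mathcal G$. The scores $\partial_y\log f_i^\xi(X_i)$ are conditionally independent and centered. The Cauchy–Schwarz inequality thus gives
$$(\partial_y\Psi)^2\le\sum_{i\in S}\int_D\frac{(\partial_yf_i^\xi)^2}{f_i^\xi}\le\frac2{c_0}\sum_{i\in S}\|\partial_yf_i^\xi\|_2^2 .$$

Let $y_\nu$ be the part of $y$ with first index $\nu$. Then
$$\sum_{i\in S}\|\partial_{y_\nu}f_i^\xi\|_2^2\le\beta_\nu^2w_\nu\sum_{i\in S}\sum_k\sum_{z\in i+\{1,\dots,p_\nu\}^N}y_{\nu,k,z}^2\le\varepsilon_\nu\min(1,m/v_\nu)\,|y_\nu|^2 .$$
Write $\Sigma$ for the sum in (18). The Minkowski and Cauchy–Schwarz inequalities give $(\partial_y\Psi)^2\le C\Sigma|y|^2$.

The Gaussian Poincaré inequality states that $\operatorname{var}\Phi\le E|\nabla\Phi|^2$ for a smooth function $\Phi$ of finitely many independent standard normal variables. Apply it to the conditional expectations of $\Psi$ given finitely many of the coordinates generating $\mathcal G$. By martingale convergence, $\operatorname{var}E(\Psi\mid\mathcal G)\le C\Sigma$. The same holds for $\Psi'$, and (20) gives (18). The two consequences follow from $v_{\nu+1}\ge2v_\nu$.

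Finally, the covariance of $\sin Z_{\nu,k,i}$ and $\sin Z_{\nu,k,i'}$ is $e^{-1}\sinh\varrho_{p_\nu}(i,i')$. The variance bound follows from (15). □

**Example 5.1.** Take $p_\nu=2^{2^\nu}$, $w_\nu=|D|$ and $\varepsilon_\nu=c/\nu$, with $c$ small enough for (17). There is then a single function $\chi$, common to all $\nu$.

For large $r$ we have $r^{3N/2}\le v_{\nu(r)+1}$. By (19), condition (4) holds with $\lambda=3N/2$, so Theorem 3.1 applies. However, conditioning on $\xi$ gives
$$\frac1n\operatorname{var}\sum_{i\in I_n}\chi(X_i)\ \ge\ n|D|^2\sum_\nu\beta_\nu^2\operatorname{var}T_{\nu,1}\ \ge\ c\sum_{v_\nu\le n}\frac1\nu\ \longrightarrow\ \infty .$$
Thus $\sum_i\alpha(\sigma(X_0),\sigma(X_i))=\infty$. More generally, the field violates every condition that forces sums of bounded functions to have variance $O(n)$. Its optimal bin width and minimal IMSE are nevertheless given by (2).

**Theorem 5.1** *Let $m(r)$ be a nondecreasing function with positive integer values and $\limsup_{r\to\infty}\log m(r)/\log r\le N$. There is a strictly stationary field satisfying (1), with marginal density $f$ and uniformly bounded conditional densities, such that*
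$$\alpha_{m(r)}(r)\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\ n^{4/5}\inf_{b>0}\mathrm{IMSE}(b)=\infty .$$

**Proof.** Choose integers $M_l\ge2$ with $M_{l+1}\ge M_l^2$, and put $n_l=M_l^{2lN}$. Arrange the sides $p_\nu$ in groups, the $l$-th group being $M_l^{l+1},\dots,M_l^{2l}$. Throughout this group take
$$\varepsilon_\nu=l^{-1/2},\qquad w_\nu=w^{(l)}:=l^{1/4}n_l^{-1/5}.$$
Then $\beta_\nu\le n_l^{-3/20}$. Take the $M_l$ so large that (17) holds, that $w^{(l)}\le\min(1,|D|)$, and that
$$m(\sqrt Np)\le p^{N(1+1/(2l))}\qquad\text{for all }p\ge M_l .$$

If $p_\nu$ belongs to group $l$, then $p_{\nu+1}\ge M_lp_\nu\ge p_\nu^{1+1/(2l)}$. Hence $m(r)\le v_{\nu(r)+1}$, and (19) gives $\alpha_{m(r)}(r)\to0$.

Now let $n=n_l$. If $b>w^{(l)}/12$, Lemma 3.4 shows that the squared bias is at least $c\,l\,n^{-4/5}$.

Suppose $b\le w^{(l)}/12$, and let $\nu$ belong to group $l$. The function $P_b\chi_{\nu,k}$ agrees with $\chi_{\nu,k}$ at distance more than $3b/2$ from its jumps. Hence $\|P_b\chi_{\nu,k}\|_2^2\ge w^{(l)}/2$. Moreover
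$$E(f_n\mid\xi)-Ef_n=\sum_{\nu,k}\beta_\nu T_{\nu,k}\,P_b\chi_{\nu,k}.$$
For each $\nu$ in the group there are at least $c/w^{(l)}$ values of $k$. Lemma 5.1 therefore gives
$$\int\operatorname{var}f_n(x)\,dx\ \ge\ c\sum_{\nu\text{ in group }l}\frac{\beta_\nu^2v_\nu}n\ =\ \frac{c\,l^{1/2}}{n\,w^{(l)}}\ =\ c\,l^{1/4}n^{-4/5}.$$
In both cases $n_l^{4/5}\,\mathrm{IMSE}(b)\ge c\,l^{1/4}$. □
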